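# Only Symmetry Remains: Exact Instance Compression for Neural Networks with Exponential-Tail Activations and Generic Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Color refinement compresses linear models and kernel machines without loss, even when the data have no symmetry. We prove that this advantage can disappear completely once features are learned. We study the convex training problem of an infinitely wide two-layer network with an entropy penalty, an isotropic Gaussian prior, and squared or logistic loss. The activation is assumed to have an exponential tail, as sigmoid, tanh, softplus, ELU, SiLU and GELU do. For every dataset with distinct inputs and binary or nonzero real labels, and for almost every choice of hyperparameters, a coloring of the samples is lossless exactly when it refines the orbit partition of the dataset's orthogonal symmetry group. Deciding which samples can be merged is therefore graph-isomorphism-complete. For ReLU we prove graph-isomorphism-hardness. For the analytic activations in our list, the same orbit partition describes the ties in the mean prediction of networks of any finite depth and width after gradient descent, assuming bounded isotropic initialization and generic step sizes. The main tool is a reconstruction theorem: the distances traveled by a random walk determine its finitely supported step distribution up to an orthogonal map.

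## 1. Introduction

An empirical risk minimization (ERM) problem can be compressed exactly when some of its variables are known in advance to agree at the optimum. Symmetry is one source of such knowledge, and color refinement is a stronger one. It runs in near-linear time and can merge variables that no symmetry exchanges. This was shown for linear programs by Grohe et al. (2014) and for convex quadratic programs by Mladenov et al. (2017).

Zhu and Chen (2026) extended the idea to differentiable convex programs through the notion of a *reduction coloring*. They proved that the coarsest reduction coloring is at least as coarse as the orbit partition. They also used color refinement to compute reduction colorings for linear, logistic and kernel regression, and left other classes of convex ERM to future work.

All of those models have fixed features. The main convex model that learns its features is the infinitely wide two-layer network (Bengio et al., 2005; Bach, 2017). With an entropy penalty, it describes the long-time limit of noisy gradient descent (Mei et al., 2018; Nitanda et al., 2022; Chizat, 2022). Its dual is a convex program with one variable per sample, so the question of which samples can be merged makes sense for it.

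In this work we answer that question for activations with an exponential tail, a class that contains the common smooth activations. We use squared or logistic loss and an isotropic Gaussian prior. Datasets are *simple* in the sense of Section 2.2, which covers distinct inputs with binary labels.

- **Only symmetry is lossless.** For almost every choice of hyperparameters, two samples receive the same prediction if and only if an orthogonal symmetry of the dataset maps one to the other (Theorem 3.1).
- **No smaller dataset is equivalent.** A dataset with the same optimal value on a set of hyperparameters of positive measure has at least as many samples (Theorem 3.3).
- **Optimal compression is graph isomorphism.** For almost every choice of hyperparameters, deciding whether two samples can be merged is graph-isomorphism-complete, and no fixed level of the Weisfeiler–Leman hierarchy always gives a lossless coloring (Corollary 4.2). For ReLU, which has no exponential tail, the problem is graph-isomorphism-hard (Theorem 4.3).
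- **Convexity and infinite width are not the cause.** For analytic activations, bounded initialization and generic step sizes, one gradient step already makes the mean prediction of a finite deep network separate all orbits (Theorem 4.4).

None of these statements assumes that the data are in general position. This matters because the datasets that color refinement compresses are exactly the degenerate ones.

Among earlier negative results, Izzo and Zou (2023) limit exact dataset distillation for logistic and kernel regression. Our reconstruction theorem is related to the work of Boutin and Kemper (2004), who showed that pairwise distances determine generic point configurations but not all of them. Its proof fixes one point at a time, as individualization algorithms for graph isomorphism do (McKay and Piperno, 2014). Passing from one separating parameter value to almost all of them by analyticity is a standard device; see Amir et al. (2023).

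Section 2 sets up the model. Section 3 states the rigidity and reconstruction theorems. Section 4 treats kernel machines, complexity, ReLU and deep networks, and Section 5 concludes. Full proofs are in the appendices.

## 2. Preliminaries

### 2.1. Reduction Colorings

Let $F$ be a differentiable convex function on $\mathbb R^n$. A partition of the variables into colors is a *reduction coloring* if $\nabla F$ is constant on each color whenever its argument is. We quote two results of Zhu and Chen (2026, Theorems 3.3 and 3.4).

- Averaging a minimizer over the colors of a reduction coloring gives a minimizer.
- The orbits of a group of permutations preserving $F$ form a reduction coloring.

### 2.2. Convex Neural Networks

A dataset $D$ consists of inputs $x_i\in\mathbb R^d$, labels $y_i$ and weights $v_i>0$, for $1\le i\le n$. The loss of a prediction $z$ is $\psi(z)-yz$. Either $\psi(z)=z^2/2$ and $y\in\mathbb R$ (squared loss), or $\psi(z)=\log(1+e^z)$ and $y\in[0,1]$ (logistic loss). Put
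$$r_i=y_i-\psi'(0),\qquad \nu_D=\sum_{i=1}^n v_ir_i\,\delta_{x_i}.$$

We call $D$ *simple* if its inputs are distinct, every $r_i$ is nonzero, and either all $v_i$ or all $|r_i|$ are equal. This includes weighted binary classification and unweighted regression with nonzero labels.

A *symmetry* of $D$ is an orthogonal map of $\mathbb R^d$ that permutes the inputs and preserves their labels and weights. If $D$ is simple, then $v_ir_i$ determines $(v_i,y_i)$, so the symmetries are exactly the orthogonal maps that preserve $\nu_D$. Their orbits on the samples form the *orbit partition*.

Let $\sigma$ be continuous with $|\sigma(z)|\le C(1+|z|)$. A neuron $\theta=(a,g,b)$ computes $h_\theta(x)=a\,\sigma(g\cdot x+b)$. Under the prior $\pi$, its components are independent, with
$$a\text{ uniform on }\{\pm1\},\qquad g\sim N(0,s^2I_d),\qquad b\sim N(\mu,\tau^2),$$
where $\tau>0$ is fixed. A network is a probability measure $\rho$ on neurons, and it predicts $f_\rho(x)=c\int h_\theta(x)\,d\rho(\theta)$. Training is the convex problem
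$$\min_\rho\ \sum_{i=1}^n v_i\big[\psi(f_\rho(x_i))-y_if_\rho(x_i)\big]+\lambda\,\mathrm{KL}(\rho\,\|\,\pi).\tag{1}$$
The hyperparameters are $\omega=(c,\lambda,s,\mu)\in(0,\infty)^3\times\mathbb R$. "Almost every" refers to Lebesgue measure.

Write $V=\operatorname{diag}(v)$, $t=c/\lambda$ and $\Psi(\beta)=\log\mathbb E_\pi\exp\big(\sum_j\beta_jh_\theta(x_j)\big)$. The dual of (1) is
$$\min_{\alpha\in\mathbb R^n}\ F(\alpha)=\sum_{i=1}^n v_i\,\psi^*(y_i-\alpha_i)+\lambda\,\Psi(tV\alpha),\tag{2}$$
where $\psi^*$ is the convex conjugate of $\psi$. This duality is standard (Nitanda et al., 2022), and Lemma B.1 verifies what we need from it. Both problems have unique solutions. We write $f_\omega$ for the trained predictor and $\alpha(\omega)$ for the dual solution. They satisfy $\alpha_i=y_i-\psi'(f_\omega(x_i))$.

**Definition 2.1.** A coloring of the samples is *lossless at $\omega$* if $\alpha(\omega)$ is constant on each color.

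Equivalently, substituting one variable per color in (2) does not change its solution. This is the weakest requirement one can place on a compression by coloring.

### 2.3. Activations

**Definition 2.2.** The activation $\sigma$ has an *exponential tail* if there are a real number $\sigma_*$ and sequences $b_m\in\mathbb R$, $\epsilon_m>0$ and $0\ne\kappa_m\to0$ such that
$$\sigma_m(z)=\frac{\sigma(b_m+\epsilon_mz)-\sigma_*}{\kappa_m}$$
converges to $e^z$ for every $z$, and $|\sigma_m(z)|\le Ce^{C|z|}$ for all $m$ and $z$. The tail is *regular* if, in addition, $\sigma$ is real analytic on $\mathbb R$ and both $\sigma_m$ and $\sigma_m'$ converge locally uniformly to $e^z$.

The following choices work with $b_m=-m$. Here $\Phi$ is the standard normal distribution function.

| Activation | $\sigma_*$ | $\epsilon_m$ | $\kappa_m$ |
|---|---|---|---|
| sigmoid, softplus | $0$ | $1$ | $e^{-m}$ |
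| ELU | $-1$ | $1$ | $e^{-m}$ |
| SiLU, $z/(1+e^{-z})$ | $0$ | $1$ | $-me^{-m}$ |
| $\Phi(z)$ | $0$ | $1/m$ | $\Phi(-m)$ |
| GELU, $z\Phi(z)$ | $0$ | $1/m$ | $-m\Phi(-m)$ |

The first three rows are checked by substitution. For $\Phi$, we have $\sigma_m(0)=1$ and
$$\sigma_m'(z)=\frac{\Phi'(m)}{m\Phi(-m)}\,e^{z-z^2/(2m^2)}.$$
The prefactor tends to $1$ and is at most $2$, and log-concavity of $\Phi$ gives $\sigma_m(z)\le e^{2|z|}$. For GELU, this $\sigma_m$ is multiplied by $1-z/m^2$. The functions tanh and erf are affine transforms of the sigmoid and of $\Phi$. All of these activations except ELU have regular tails.

## 3. Rigidity of Lossless Compression

### 3.1. Rigidity Theorem

**Theorem 3.1.** *Let $\sigma$ have an exponential tail and let $D$ be simple. For almost every $\omega$, the following are equivalent for all samples $i,j$:*

1. *$f_\omega(x_i)=f_\omega(x_j)$;*
2. *$\alpha_i(\omega)=\alpha_j(\omega)$;*
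3. *a symmetry of $D$ maps $x_i$ to $x_j$.*

*Thus a coloring is lossless at $\omega$ if and only if it refines the orbit partition.*

For squared loss, $F$ is differentiable and strongly convex on $\mathbb R^n$. By Section 2.1, every reduction coloring is then lossless, and the orbit partition is a reduction coloring. So for almost every $\omega$, the coarsest reduction coloring of (2) *equals* the orbit partition. The inequality in Theorem 3.4 of Zhu and Chen (2026) becomes an equality on every simple dataset.

The proof has three steps.

1. The trained network is analytic in $\omega$. A tie on a set of positive measure therefore holds everywhere, including in limiting regimes.
2. When the output scale tends to zero and the bias moves into the tail of $\sigma$, the tie becomes an identity between the distances traveled by two random walks. The walks start at $x_i$ and $x_j$, and both have signed step distribution $\nu_D$.
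3. These distances determine the starting point and the step distribution up to an orthogonal map.

Steps 1 and 2 are carried out in Appendix B. We state step 3 next.

### 3.2. Reconstruction from Distances

A *configuration* is a pair $(x,\nu)$, where $x\in\mathbb R^d$ and $\nu$ is a finitely supported signed measure on $\mathbb R^d$, possibly zero. Two configurations are *isometric*, written $(x,\nu)\cong(x',\nu')$, if one orthogonal map sends $x$ to $x'$ and $\nu$ to $\nu'$. For $k\ge0$, define
$$I_k(x,\nu)=\text{the image of }\delta_x*\nu^{*k}\text{ under }u\mapsto|u|^2,$$
with $\nu^{*0}=\delta_0$. If $\nu$ is a probability measure, $I_k$ is the law of the squared distance from the origin after $k$ steps of a random walk started at $x$.

**Theorem 3.2.** *The sequences $(I_k(x,\nu))_{k\ge0}$ of pairwise non-isometric configurations are linearly independent over $\mathbb R$. In particular, the sequence determines the configuration up to isometry.*

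A long walk that travels almost as far as possible must use one longest step nearly all the time. Its remaining steps reveal one coordinate of the configuration, and we continue by induction on the dimension. The choice of longest step need not be unique, so the induction produces sums of configurations. This is why we prove linear independence and not only injectivity. The proof is in Appendix A.

### 3.3. Equivalent Datasets

For linear and logistic regression, the reduced program of Zhu and Chen (2026) is again a weighted regression problem, on synthetic samples. For networks, no smaller instance of the same problem is equivalent, even when $D$ is symmetric.

**Theorem 3.3.** *Let $\sigma$ have an exponential tail, and let $D$ and $D'$ be any datasets, padded with zero features to a common dimension. Suppose that their optimal values in (1) differ by a constant on a set of hyperparameters of positive measure. Then $\nu_{D'}=\pm Q\nu_D$ for an orthogonal map $Q$. If $D$ is simple, $D'$ has at least as many samples as $D$.*

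The proof is in Appendix B.

## 4. Applications in Machine Learning

For a graph $G$, let $x_u$ be the $0/1$ vector, indexed by the vertices and edges of $G$, that marks $u$ and the edges incident to $u$. Then $|x_u|^2=\deg u+1$. For $u\ne w$, the product $x_u\cdot x_w$ is $1$ if $u$ and $w$ are adjacent and $0$ otherwise. A permutation of vectors that preserves inner products extends to an orthogonal map. Hence, with unit weights, the symmetries of this dataset induce exactly the label-preserving automorphisms of $G$.

### 4.1. Kernel Machines versus Networks

**Corollary 4.1.** *Let $\sigma$ have an exponential tail. For arbitrarily large $n$, there is a simple dataset with binary features and two equal classes such that:*

- *the two classes form a reduction coloring for kernel ridge and kernel logistic regression, for every kernel that is a function of $(|x|^2,x\cdot x',|x'|^2)$;*
- *for almost every $\omega$, the only lossless coloring for (1) has $n$ colors.*

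*Proof.* Take two disjoint copies of a cubic graph with no nontrivial automorphism; arbitrarily large ones exist (Bollobás, 1982). Give the two copies opposite labels. Each of the four blocks of the kernel matrix has constant row and column sums, so Theorems 4.5 and 4.6 of Zhu and Chen (2026) give the first claim. The orbit partition is discrete, so Theorem 3.1 gives the second. ∎

These kernels include the neural tangent kernels of fully connected networks (Jacot et al., 2018). Thus the kernel model of an architecture can compress to two colors on data where its feature-learning model does not compress at all.

Some assumption on $\sigma$ is necessary. If $\sigma(z)=z$, then $\Psi(\beta)$ equals $s^2|\sum_j\beta_jx_j|^2/2$ plus a function of $\sum_j\beta_j$. In that case the two-class coloring above is lossless for every $\omega$.

### 4.2. Complexity of Optimal Compression

For fixed $\omega$, let $\mathrm{MERGE}_\omega$ be the following problem. Given a simple dataset with rational entries and two of its samples, decide whether some lossless coloring gives them the same color.

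**Corollary 4.2.** *Let $\sigma$ have an exponential tail. For almost every $\omega$:*

1. *$\mathrm{MERGE}_\omega$ is polynomial-time equivalent to graph isomorphism.*
2. *For every $k$, there is a simple dataset with $O(k)$ samples on which the $k$-dimensional Weisfeiler–Leman coloring of the labeled Gram matrix is not lossless.*

*Proof.* There are countably many rational datasets, so one null set serves for all of them in Theorem 3.1. Outside this set, $\mathrm{MERGE}_\omega$ asks whether two vertices of the complete graph colored by labels, weights and inner products lie in the same orbit. This reduces to graph isomorphism.

Conversely, given graphs $G_1,G_2$, add to each a new vertex adjacent to all of its vertices. Take the disjoint union, with all labels equal to $1$. The two new vertices lie in the same orbit if and only if $G_1\cong G_2$.

For the second claim, apply this construction to non-isomorphic graphs on $O(k)$ vertices that the $(k+1)$-dimensional test does not distinguish (Cai et al., 1992). The two new vertices receive the same color but lie in different orbits. ∎

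In particular, the coarsest lossless coloring is computable in quasipolynomial time (Babai, 2016). A polynomial-time algorithm for it would put graph isomorphism in P.

### 4.3. ReLU Networks

ReLU does not satisfy Definition 2.2, but the hardness statement extends to it.

**Theorem 4.3.** *Let $\sigma(z)=\max(z,0)$. For almost every $\omega$, graph isomorphism reduces in polynomial time to $\mathrm{MERGE}_\omega$.*

The proof is in Appendix C. It combines the classical product-graph encoding of isomorphism (Barrow and Burstall, 1976) with the link between ReLU neurons and zonotopes (Bach, 2017).

### 4.4. Deep Networks Trained by Gradient Descent

Consider the finite network
$$f(x)=c\,U_W\big(\sigma(g_1\cdot x+b_1),\dots,\sigma(g_N\cdot x+b_N)\big).$$
Here $U_W$ is a fully connected network of any depth and widths, with activation $\sigma$, a linear output layer, and weights and biases $W$. It may consist of the output layer alone. Initialize as follows.

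- Set $b_k=\mu$ and $g_k=sG_k$. The $G_k$ are independent samples from a compactly supported, orthogonally invariant law other than $\delta_0$.
- Draw $W$ independently from a compactly supported density.

Run $T\ge1$ steps of full-batch gradient descent on the unpenalized loss. Each step has its own three step sizes, one each for the $g_k$, the $b_k$ and $W$. Let $\bar f$ be the expectation of the final predictor over the initialization.

**Theorem 4.4.** *Let $\sigma$ have a regular exponential tail and let $D$ be simple. For almost every choice of $c$, $s$, $\mu$ and the $3T$ step sizes, $\bar f(x_i)=\bar f(x_j)$ if and only if a symmetry of $D$ maps $x_i$ to $x_j$.*

The proof is in Appendix D.

## 5. Conclusion

For networks with exponential-tail activations and generic hyperparameters, we determined all lossless sample colorings of every simple dataset: they are the refinements of the orbit partition. Color refinement compresses beyond symmetry when the features are fixed, and for these networks no coloring algorithm can.

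The results have limitations. They concern exact equality, and we give no lower bound on the difference between predictions in different orbits. The exceptional null set could contain particular values, such as those with $\mu=0$. The first-layer prior must be isotropic. For ReLU we prove hardness only, and whether Theorem 3.1 holds for it remains open.

## Appendix A. Proof of the Reconstruction Theorem

*Proof of Theorem 3.2.* We use induction on $d$. Suppose that
$$\sum_j\gamma_j\,I_k(x_j,\nu_j)=0\qquad\text{for all }k\ge0,\tag{3}$$
where the sum is finite and nonempty, every $\gamma_j\ne0$, and the configurations are pairwise non-isometric. Let $R$ be the largest norm of an atom of any $\nu_j$, with $R=0$ if there are no atoms.

Suppose first that $R=0$, which includes the base case $d=0$. Then $\nu_j=w_j\delta_0$ and $I_k(x_j,\nu_j)=w_j^k\,\delta_{|x_j|^2}$, with $0^0=1$. The pairs $(w_j,|x_j|)$ are distinct. So (3) contradicts the invertibility of Vandermonde matrices. From now on, $R>0$.

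**Step 1: choosing a longest step.** Fix a unit vector $e$. A *root* is a pair $(j,p)$, where $p$ is an atom of $\nu_j$ of norm $R$. For each root, choose an orthogonal map $Q_{j,p}$ with $Q_{j,p}\,p=Re$, and write
$$x_{j,p}=Q_{j,p}x_j,\qquad Q_{j,p}\nu_j=\delta_{Re}*\big(w_{j,p}\delta_0+\tilde\nu_{j,p}\big).\tag{4}$$
Here $w_{j,p}=\nu_j(\{p\})\ne0$, and $\tilde\nu_{j,p}$ has no atom at $0$. Every atom $u$ of $\tilde\nu_{j,p}$ satisfies $e\cdot u<0$, since $Re+u$ lies in the ball of radius $R$ and differs from $Re$. Let $J_l(j,p)$ be the image of $\delta_{x_{j,p}}*\tilde\nu_{j,p}^{*l}$ under $u\mapsto(e\cdot u,|u|^2)$.

**Step 2: walks that travel almost as far as possible.** We show that for every $w\ne0$ and $l\ge0$,
$$\sum_{(j,p):\,w_{j,p}=w}\gamma_j\,J_l(j,p)=0.\tag{5}$$
Fix $(A,B)\in\mathbb R^2$ and put $q_k=k^2R^2+2kRA+B$. The mass of $I_k(x_j,\nu_j)$ at $q_k$ is the sum of $\prod_i\nu_j(\{u_i\})$ over all sequences $u_1,\dots,u_k$ of atoms with $|x_j+\sum_iu_i|^2=q_k$.

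Consider such a sequence. Suppose that its most frequent atom of norm $R$ occurs $k-l$ times, with $l=k$ if no such atom occurs. We have
$$k^2R^2-\Big|\sum_iu_i\Big|^2=\sum_{i,i'}\big(R^2-u_i\cdot u_{i'}\big).$$
A term on the right vanishes when $u_i=u_{i'}$ has norm $R$. Otherwise it is at least a constant $\delta>0$ depending only on the measures in (3). At most $k(k-l)$ terms vanish, so the right side is at least $\delta kl$. Therefore
$$q_k\le k^2R^2-\delta kl+2kR|x_j|+|x_j|^2.$$
It follows that $l\le l_0$ for a constant $l_0$ independent of $k$.

For $k>2l_0$, the sequence thus has a unique majority atom $p$, and $(j,p)$ is a root. After applying $Q_{j,p}$, its endpoint is $kRe+u$, where $u$ is $x_{j,p}$ plus a sum of $l$ atoms of $\tilde\nu_{j,p}$. The squared norm of the endpoint is
$$k^2R^2+2kR\,(e\cdot u)+|u|^2.$$
Only finitely many $u$ arise with $l\le l_0$. For large $k$, this squared norm therefore equals $q_k$ if and only if $(e\cdot u,|u|^2)=(A,B)$.

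Moreover, $J_l(j,p)$ has mass at $(A,B)$ for only finitely many $l$, because every atom of $\tilde\nu_{j,p}$ has negative $e$-coordinate. Evaluating (3) at $q_k$ gives, for all large $k$,
$$\sum_{(j,p)}\gamma_j\sum_{l\ge0}\binom kl\,w_{j,p}^{\,k-l}\;J_l(j,p)\big(\{(A,B)\}\big)=0,$$
with finitely many nonzero terms. The sequences $k\mapsto\binom klw^{k-l}$, for distinct pairs $(w,l)$ with $w\ne0$, are linearly independent on every tail of the integers. Since $(A,B)$ was arbitrary, (5) follows.

**Step 3: reducing the dimension.** Fix a value $w$ taken by some $w_{j,p}$, and consider only the roots with this value. Write $u=(u^1,u^\perp)\in\mathbb Re\oplus\mathbb R^{d-1}$. For $\xi\in\mathbb R$, let $\tilde\nu^\xi_{j,p}$ be the projection to $\mathbb R^{d-1}$ of the measure $e^{\xi u^1}\tilde\nu_{j,p}$.

The pair $(u^1,|u|^2)$ determines $(u^1,|u^\perp|^2)$. Multiplying (5) by $e^{\xi u^1}$ and summing over $u^1$ gives
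$$\sum_{(j,p)}\gamma_j\,e^{\xi x^1_{j,p}}\;I_l\big(x_{j,p}^\perp,\tilde\nu_{j,p}^\xi\big)=0\qquad\text{for all }l\ge0.\tag{6}$$

Call two roots *related* if some $Q\in O(d-1)$ sends $x_{j,p}^\perp$ to $x_{j',p'}^\perp$, and $1\oplus Q$ sends $\tilde\nu_{j,p}$ to $\tilde\nu_{j',p'}$. The mass of $\tilde\nu^\xi_{j,p}$ at a point is the Laplace transform, at $\xi$, of the restriction of $\tilde\nu_{j,p}$ to the line above that point.

There are finitely many such restrictions, and a nonzero real exponential sum has finitely many real zeros. So for all but finitely many $\xi$, nonzero restrictions have nonzero transforms, and different restrictions have different transforms. For these $\xi$, two configurations in (6) are isometric exactly when their roots are related.

By the induction hypothesis, $\sum\gamma_je^{\xi x^1_{j,p}}=0$ over each class of related roots. This holds for infinitely many $\xi$. Hence $\sum\gamma_j=0$ over the roots of a class that share a given value of $x^1_{j,p}$.

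Take a nonempty group of this kind. By (4), any two of its roots $(j,p)$ and $(j',p')$ satisfy $(x_j,\nu_j)\cong(x_{j'},\nu_{j'})$, so $j=j'$. The sum over the group is then a positive multiple of a single $\gamma_j$, which is a contradiction. ∎

Since $I_k(x,-\nu)=(-1)^kI_k(x,\nu)$, the theorem also applies when only one parity of $k$ is known.

**Lemma A.1.**

1. *If $x$ is an atom of $\nu$ and $I_k(x,\nu)=I_k(x',\nu')$ for all odd $k$, then $(x,\nu)\cong(x',\nu')$.*
2. *If $I_k(0,\nu)=I_k(0,\nu')$ for all even $k$, then $\nu'=\pm Q\nu$ for an orthogonal $Q$.*

*Proof.* In the first case, for all $k\ge0$,
$$I_k(x,\nu)-I_k(x,-\nu)-I_k(x',\nu')+I_k(x',-\nu')=0.$$
By Theorem 3.2, $(x,\nu)$ is isometric to $(x,-\nu)$ or to $(x',\nu')$. The first option is impossible, since an isometry fixing $x$ cannot change the sign of the mass at $x$.

In the second case, use the relation $I_k(0,\nu)+I_k(0,-\nu)-I_k(0,\nu')-I_k(0,-\nu')=0$. ∎

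## Appendix B. Proofs for Section 3

We use $(c,t,s,\mu)$ as coordinates, where $t=c/\lambda$. This analytic change of variables preserves null sets. Recall that a real-analytic function on a connected open set vanishes identically if it vanishes on a set of positive measure. Put
$$H=\int\sigma(g\cdot u+b)\,d\nu_D(u).$$
Lemmas B.1 and B.2 need only that $\sigma$ is continuous with at most linear growth.

**Lemma B.1.** *Problems (1) and (2) have unique solutions, and $\alpha_i=y_i-\psi'(f_\omega(x_i))$. The solution $\alpha$, the predictions $f_\omega(x)$ and the optimal value $\mathrm{OPT}$ of (1) are real analytic in $\omega$. As $c\to0$ with $(t,s,\mu)$ fixed, $\alpha\to r$ and*
$$\frac{f_\omega(x)}c\to\frac{\mathbb E_\pi[\sigma(g\cdot x+b)\sinh(tH)]}{\mathbb E_\pi\cosh(tH)},\qquad\frac{\mathrm{OPT}-\psi(0)\sum_iv_i}c\to-\frac1t\log\mathbb E_\pi\cosh(tH).$$

*Proof.* Write the expectations under $\pi$ as integrals against the Gaussian density of $(g,b)$. By linear growth of $\sigma$, these integrals converge locally uniformly for complex $(\beta,s,\mu)$ near real values. So $\Psi$ is finite, convex in $\beta$, and jointly analytic. The mean of $h_\theta(x)$ under the tilt of $\pi$ by $\exp(\sum_j\beta_jh_\theta(x_j))$ is analytic as well.

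The function $F$ is strongly convex, so it has a unique minimizer. For logistic loss, $\psi^*$ has infinite slope at both ends of its domain $[0,1]$, so the minimizer is interior. In both cases it is the unique solution of
$$\alpha=y-\psi'\big(c\,\nabla\Psi(tV\alpha)\big).\tag{7}$$

Let $\rho^*$ be the tilt of $\pi$ with $\beta=tV\alpha$. Then $f_{\rho^*}(x_i)=c\,\partial_i\Psi(tV\alpha)$. By (7) and convexity of $\psi$, the objective in (1) at any $\rho$ exceeds its value at $\rho^*$ by at least $\lambda\,\mathrm{KL}(\rho\|\rho^*)$. So $\rho^*$ is the unique solution of (1), and
$$\mathrm{OPT}=\sum_iv_i\big[\psi(f_\omega(x_i))-(y_i-\alpha_i)f_\omega(x_i)\big]-\frac ct\,\Psi(tV\alpha).\tag{8}$$

At $c=0$, equation (7) has the unique solution $\alpha=r$. For $c\ge0$, the Jacobian of the difference of its two sides is
$$I+ct\operatorname{diag}(\psi'')\,\nabla^2\Psi\,V,$$
whose eigenvalues are all at least $1$. The analytic implicit function theorem shows that $\alpha$ is analytic for $c>0$ and continuous up to $c=0$.

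Finally, $\sum_jtv_jr_jh_\theta(x_j)=taH$. Averaging over $a=\pm1$ gives the first limit. For the second, use (8), in which the sum equals $\psi(0)\sum_iv_i+o(c)$. ∎

Below, $\mathbb E_g$ denotes expectation over $g\sim N(0,s^2I_d)$ with the bias $b$ held fixed.

**Lemma B.2.**

1. *Suppose that $f_\omega(x)=f_\omega(x')$ on a set of positive measure. Then, for every odd polynomial $\varphi$, every $s>0$ and every $b\in\mathbb R$,*
$$\mathbb E_g\big[\big(\sigma(g\cdot x+b)-\sigma(g\cdot x'+b)\big)\varphi(H)\big]=0.$$
2. *Suppose that the optimal values for $D$ and $D'$ differ by a constant on a set of positive measure, and let $H'$ be defined from $D'$. Then $\mathbb E_g\varphi(H)=\mathbb E_g\varphi(H')$ for every even polynomial $\varphi$ and all $s,b$.*

*Proof.* By analyticity, each hypothesis holds for all $\omega$. Let $c\to0$ in Lemma B.1. In the second case, this first shows that the constant is $\psi(0)(\sum v_i-\sum v_i')$, and then that $\mathbb E_\pi\cosh(tH)=\mathbb E_\pi\cosh(tH')$.

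Expanding in $t$ gives the claimed identities with $\mathbb E_\pi$ in place of $\mathbb E_g$, for all $s$ and $\mu$. Fix $s$ and $\varphi$, and let $q(b)$ be the difference between the two sides of the claimed identity. The function $q$ is continuous with polynomial growth, and
$$\int q(b)\,e^{-(b-\mu)^2/(2\tau^2)}\,db=0\qquad\text{for all }\mu.$$
So the two-sided Laplace transform of $q(b)e^{-b^2/(2\tau^2)}$ vanishes, and $q=0$. ∎

Now assume that $\sigma$ has an exponential tail. Let $G$ be a standard Gaussian vector, fix $s>0$, and take $b=b_m$ and $g=\epsilon_msG$. With $\nu=\nu_D$, we have
$$H=H_0+\kappa_mZ_m,\qquad H_0=\sigma_*\,\nu(\mathbb R^d),\qquad Z_m=\int\sigma_m(sG\cdot u)\,d\nu(u).$$
As $m\to\infty$, $Z_m$ tends to $Z=\int e^{sG\cdot u}\,d\nu(u)$. The bound in Definition 2.2 justifies dominated convergence in all polynomial expressions below. The Gaussian moment generating function gives
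$$\mathbb E\big[e^{sG\cdot x}Z^k\big]=\int e^{s^2q/2}\,dI_k(x,\nu)(q).\tag{9}$$
The values of (9) for $s>0$ determine the finitely supported measure $I_k(x,\nu)$.

*Proof of Theorem 3.1.* Condition 3 implies conditions 1 and 2 for every $\omega$, because the prior is orthogonally invariant and the solutions are unique. There are finitely many pairs $(i,j)$. So it suffices to show that condition 3 follows when condition 1 or 2 holds on a set of positive measure.

If $\alpha_i=\alpha_j$ on such a set, then $\alpha_i=\alpha_j$ everywhere. Letting $c\to0$ gives $y_i=y_j$. Since $\psi'$ is injective, $f_\omega(x_i)=f_\omega(x_j)$ everywhere. It remains to treat condition 1.

Fix an odd $k$ and apply Lemma B.2(1) with
$$\varphi(H)=\begin{cases}H^k,&H_0=0,\\ H\,(H^2-H_0^2)^k,&H_0\ne0.\end{cases}$$
In both cases $\varphi$ is odd, and $\varphi(H)/\kappa_m^k$ tends to a nonzero constant times $Z^k$. Also,
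$$\frac{\sigma(g\cdot x_i+b)-\sigma(g\cdot x_j+b)}{\kappa_m}\to e^{sG\cdot x_i}-e^{sG\cdot x_j}.$$
Dividing by $\kappa_m^{k+1}$ and taking the limit gives
$$\mathbb E\big[(e^{sG\cdot x_i}-e^{sG\cdot x_j})Z^k\big]=0\qquad\text{for all }s>0.$$
By (9), $I_k(x_i,\nu)=I_k(x_j,\nu)$ for all odd $k$.

Since $D$ is simple, $x_i$ is an atom of $\nu$. Lemma A.1(1) gives an orthogonal map that preserves $\nu$ and sends $x_i$ to $x_j$. This map is a symmetry of $D$. ∎

*Proof of Theorem 3.3.* Padding with zero features does not change $\Psi$, so it does not change the optimal value. Define $H_0'$ and $Z'$ from $\nu'=\nu_{D'}$.

Lemma B.2(2) with $\varphi(H)=H^2$ gives $H_0^2=H_0'^2$ in the limit $m\to\infty$. The identities of that lemma are unchanged when $\nu'$ is negated, so we may assume $H_0=H_0'$.

For even $k$, take $\varphi(H)=H^k$ if $H_0=0$, and $\varphi(H)=(H^2-H_0^2)^k$ otherwise. Dividing by $\kappa_m^k$ and taking the limit gives $\mathbb EZ^k=\mathbb EZ'^k$ for all $s>0$. By (9) and Lemma A.1(2), $\nu'=\pm Q\nu$.

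If $D$ is simple, then $\nu$ has $n$ atoms. So does $\nu'$, and hence $D'$ has at least $n$ samples. ∎

## Appendix C. Proof of Hardness for ReLU

*Proof of Theorem 4.3.* Isomorphism of regular graphs is graph-isomorphism-complete (Booth, 1978). We may therefore assume that $G_1$ and $G_2$ are both $\delta$-regular on $N\ge2$ vertices.

**Construction.** For $i=1,2$, define a graph $C_i$ on $V(G_i)\times V(G_2)$. Distinct pairs $(u,w)$ and $(u',w')$ are adjacent if $u=u'$, or $w=w'$, or exactly one of $uu'$ and $ww'$ is an edge. The graph $C_i$ has $M=N^2$ vertices and is regular of degree
$$\Delta=2(N-1)+2\delta(N-1-\delta)\ge2.$$
Its independence number $A_i$ is at most $N$, with equality exactly when $G_i\cong G_2$. In particular, $A_2=N$.

Number the vertices of $C_i$ by $1,\dots,M$. We build integer vectors $x_0,\dots,x_M$ whose only nonzero entries are the following.

- For each edge $jk$ with $j<k$, one coordinate equals $1$ in $x_j$ and $-1$ in $x_k$.
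- For each vertex $j$, one coordinate equals $1$ in $x_j$ and $1-\Delta$ in $x_0$.

For distinct $j,k\ge1$, the product $x_j\cdot x_k$ is $-1$ on edges and $0$ on non-edges. Also $|x_j|^2=\Delta+1$, $x_0\cdot x_j=1-\Delta$ and $|x_0|^2=M(\Delta-1)^2$.

Use disjoint coordinates for $i=1$ and $i=2$. The dataset consists of all vectors $\pm x_j^{(i)}$, with unit weights and label $1$. It is simple. We ask whether $x_0^{(1)}$ and $x_0^{(2)}$ can be merged.

If $G_1\cong G_2$, then $C_1\cong C_2$, and a symmetry exchanges these two samples. They can then be merged for every $\omega$.

**Converse.** Suppose that they can be merged on a set of positive measure. Their labels agree, so their predictions agree on that set. Apply Lemma B.2(1) with $s=1$ and $b=0$. In this case $H$ is a positive multiple of $H_1+H_2$, where
$$H_i(g)=\sum_{j=0}^M|g\cdot x_j^{(i)}|.$$
Put $Y=\sigma(g\cdot x_0^{(1)})-\sigma(g\cdot x_0^{(2)})$. Summing the series of $\sinh$ gives, for $t>0$,
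$$\big|\mathbb E\,Ye^{t(H_1+H_2)}\big|=\big|\mathbb E\,Ye^{-t(H_1+H_2)}\big|\le\mathbb E|Y|.$$

Let $\mathbb E_{i,t}$ denote expectation under the standard Gaussian law on block $i$ tilted by $e^{tH_i}$. The two blocks are independent, and each $H_i$ is even. Dividing by $\mathbb Ee^{t(H_1+H_2)}\ge1$ shows that
$$\mathbb E_{1,t}|g\cdot x_0^{(1)}|-\mathbb E_{2,t}|g\cdot x_0^{(2)}|\quad\text{is bounded as }t\to\infty.\tag{10}$$

Under $\mathbb E_{i,t}$, the vector $u=g/t$ has density proportional to $\exp\big(t^2(H_i(u)-|u|^2/2)\big)$. By Laplace's method, its expected distance to the set of maximizers of $H_i(u)-|u|^2/2$ tends to zero. We have $H_i(u)=\max_\varepsilon u\cdot p_\varepsilon$, where $p_\varepsilon=\sum_j\varepsilon_jx_j$ and $\varepsilon\in\{\pm1\}^{M+1}$. So the maximizers are the vectors $p_\varepsilon$ of largest norm.

By a global sign change, assume $\varepsilon_0=1$. Let $S=\{j\ge1:\varepsilon_j=1\}$, and let $e(S)$ be the number of edges inside $S$. Expanding the square and using regularity of $C_i$ gives
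$$|p_\varepsilon|^2=\text{const}+4\big(|S|-2e(S)\big),\qquad p_\varepsilon\cdot x_0=(\Delta-1)\big(M\Delta-2|S|\big).$$
Deleting an endpoint of an edge inside $S$ increases $|S|-2e(S)$. Hence the norm is largest exactly when $S$ is a maximum independent set. It follows that
$$\frac1t\,\mathbb E_{i,t}|g\cdot x_0^{(i)}|\to(\Delta-1)(M\Delta-2A_i).$$
By (10), $A_1=A_2=N$, so $G_1\cong G_2$.

Thus, for each non-isomorphic pair, the two samples can be merged only on a null set of hyperparameters. There are countably many pairs, so the reduction is correct for almost every $\omega$. ∎

## Appendix D. Proof for Deep Networks

*Proof of Theorem 4.4.* Gradient descent commutes with orthogonal maps of the inputs, and the initialization is invariant under them. So samples in the same orbit have the same mean prediction.

For the converse, let $x$ and $x'$ be training inputs with $\bar f(x)=\bar f(x')$ on a set of positive measure. Write $f=c\,u$, and absorb a factor $c$ into each step size. A step then adds to each group of parameters its step size times
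$$\sum_jv_j\big(y_j-\psi'(c\,u(x_j))\big)\nabla u(x_j).$$
The final value of $u(x)$ is jointly real analytic in the initial random variables and in all real values of the hyperparameters. The initial variables have compact support, so its expectation is real analytic in the hyperparameters. The tie in $\mathbb Eu$ therefore holds for all real values, including zero and negative ones.

**Specializing the hyperparameters.** Set $c=0$. Set every step size to zero except the first step sizes $\eta_g$ and $\eta_b$ of the first-layer weights and biases. Choose $\beta$ so that $x\cdot x_j+\beta>0$ and $x'\cdot x_j+\beta>0$ for all $j$. For $\eta\in\mathbb R$ and $s>0$, take initial bias $b_m$, initial scale $\epsilon_ms$, and
$$\eta_g=\eta\,\epsilon_m^2/\kappa_m,\qquad\eta_b=\beta\eta_g.$$

Write the $k$th first-layer preactivation as $b_m+\epsilon_m\zeta_k$. Its activation is $\sigma_*+\kappa_m\sigma_m(\zeta_k)$, and the derivative of $\sigma$ there is $(\kappa_m/\epsilon_m)\sigma_m'(\zeta_k)$. Initially $\zeta_k(x)=sG_k\cdot x$. After the step, it becomes
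$$\zeta_k^+(x)=sG_k\cdot x+\eta\sum_jv_jr_j\,(x\cdot x_j+\beta)\;\partial_kU_W\big(\sigma_*\mathbf 1+\kappa_m\sigma_m(\zeta(x_j))\big)\,\sigma_m'(sG_k\cdot x_j).$$

**Passing to the tail.** Put $A_k=\partial_kU_W(\sigma_*\mathbf 1)$. Let $\nu_x$ be the measure $(x\cdot p+\beta)\,d\nu_D(p)$, and let $Z_x(G)=\int e^{sG\cdot p}\,d\nu_x(p)$. Since the tail is regular, the following limit holds uniformly over the initialization:
$$\frac{u(x)-U_W(\sigma_*\mathbf 1)}{\kappa_m}\to\sum_{k=1}^NA_k\exp\big(sG_k\cdot x+\eta A_kZ_x(G_k)\big).$$
The expectation of the right side is therefore the same for $x$ and $x'$, for all $\eta$ and $s$. Its coefficient of $\eta^l/l!$ is
$$\Big(\sum_k\mathbb EA_k^{l+1}\Big)\,\mathbb E\big[e^{sG_1\cdot x}Z_x(G_1)^l\big].$$

The variable $A_1$ is an analytic function of $W$. It is not identically zero: choose nonzero weights along a single path to the output, and biases at which $\sigma'\ne0$. Since $W$ has a density, $A_1\ne0$ almost surely. So the first factor is positive for odd $l$.

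By orthogonal invariance, the second factor equals $\int\chi(s^2q)\,dI_l(x,\nu_x)(q)$, where
$$\chi(q)=\sum_{j\ge0}\frac{\mathbb E\,(G_1\cdot e)^{2j}}{(2j)!}\,q^j$$
for any unit vector $e$. Every coefficient of $\chi$ is positive. Comparing powers of $s$ shows that $I_l(x,\nu_x)$ and $I_l(x',\nu_{x'})$ have the same moments. Being finitely supported, they are equal for every odd $l$.

The point $x$ is an atom of $\nu_x$. By Lemma A.1(1), some orthogonal map $Q$ satisfies $Qx=x'$ and $Q\nu_x=\nu_{x'}$. Since $x'\cdot Qp+\beta=x\cdot p+\beta$, and these factors are positive on the atoms, dividing by them gives $Q\nu_D=\nu_D$. Hence $Q$ is a symmetry of $D$ that maps $x$ to $x'$. Taking a union over the finitely many pairs of samples completes the proof. ∎
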